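\documentclass[11pt, reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\E}[1]{{\mathbb E}\left[#1\right]}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\mN}{\mathcal N}
\newcommand{\mF}{\mathcal F}
\newcommand{\mK}{\mathcal K}
\newcommand{\mA}{\mathcal A}
\newcommand{\Kw}{K_{\mathrm{w}}}
\newcommand{\Kbar}{\overline{K}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Lbar}{\overline{\Lambda}}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

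\title[A Third Moment Threshold for the NTK]{A Third Moment Threshold for the Neural Tangent Kernel at Large Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how heavy the tails of the weights in a random ReLU network can be before the ratio of depth $d$ to width $n$ stops governing the on-diagonal neural tangent kernel (NTK). Hanin and Nica identified this ratio assuming four moments. We show that the threshold lies at three. Among symmetric weight densities of unit variance, the NTK is deterministic throughout the regime $d/n\to0$ if and only if $\P(|W|>t)=O(t^{-3})$. At depth proportional to width, it has the same limit law as for Gaussian weights if and only if $\P(|W|>t)=o(t^{-3})$. The latter condition also characterizes the log-normal limit for the associated products of random matrices. For tails of index $\alpha\in(2,3)$, the role of $d/n$ passes to $d/n^{\alpha-2}$. At this much smaller depth the NTK converges to an explicit functional of a L\'evy process with no Brownian part, and its first SGD update is as large as its mean.
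\end{abstract}

\maketitle

\section{Introduction}
A step of gradient descent changes the function computed by a neural network $\mN$ in a way that is described, to first order in the learning rate, by the \textit{neural tangent kernel} (NTK)
\[K_{\mN}(x,x')~=~\inprod{\nabla\mN(x)}{\nabla\mN(x')},\]
where the gradient is taken in all trainable parameters. Jacot, Gabriel and Hongler \cite{JGH} showed that two things happen when the depth $d$ is fixed and the width $n$ grows. The kernel becomes deterministic at initialization, and it stops moving during training.

Depth works against both effects. For fully connected ReLU networks, Hanin and Nica \cite{HN} proved that, up to constant factors,
\begin{equation}\label{E:HN}
\frac{\E{K_{\mN}(x,x)^2}}{\E{K_{\mN}(x,x)}^2}~\simeq~\exp(5d/n)
\end{equation}
when $d/n^2$ is small, and they found the same exponential in the mean of the first SGD update of the kernel. The ratio $d/n$ thus acts as an inverse temperature. It does not depend on the law of the weights, which is only required to have a symmetric density, unit variance and a finite fourth moment.

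This article asks how far that universality extends. The left side of \eqref{E:HN} is infinite as soon as the fourth moment of a weight is, so the formula itself cannot be extended. But the conclusions one draws from it concern the distribution of $K_{\mN}$, and they make sense whenever the variance is finite. Random matrix theory suggests that they too should stop at four moments. Indeed, if the weights have tail index below $4$, then the operator norm of each normalized weight matrix diverges with the width. We show that the threshold is elsewhere. Writing $W$ for a single weight, our results are the following.
\begin{enumerate}
\item The kernel $K_{\mN}(x,x)$ is asymptotically deterministic whenever $d/n\to0$ if and only if $t^3\P(|W|>t)$ is bounded. For $d$ proportional to $n$, it has the same limit law as with Gaussian weights if and only if
\[t^3\,\P(|W|>t)~\longrightarrow~0.\]
No regularity of the tail is assumed. See Theorem \ref{T:threshold}.
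\item If $\P(|W|>t)\sim at^{-\alpha}$ with $2<\alpha<3$, the inverse temperature is
\[\tau~=~d/n^{\alpha-2}.\]
The normalized kernel tends to $1$ if $\tau\to0$ and to $0$ if $\tau\to\infty$. In between it has an explicit limit law with mean one and infinite variance. See Theorems \ref{T:collapse} and \ref{T:limit}.
\item For the same weights, the first SGD update of the kernel is negligible if $\tau\to0$, and is of the order of the kernel if $\tau$ has a finite positive limit. See Theorem \ref{T:update}.
\end{enumerate}

\subsection{Prior Work}
The closest articles are \cite{HN} and its predecessor \cite{HNprod}. The latter proves, for weights with all moments finite, that the norm of a vector propagated through $d\simeq n$ random layers is asymptotically log-normal. Theorem \ref{T:threshold} gives the exact tail condition for that limit at equal widths. We also take from \cite{HNprod} the replacement of ReLU gates by independent masks.

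The joint effect of depth and width on the NTK has since been studied for other weight variances \cite{SK}, for other width profiles and piecewise linear activations \cite{TG}, and for convolutional networks \cite{MEKS}. Li, Nica and Roy \cite{LNR} and Li and Nica \cite{LN} obtained diffusion limits for Gaussian weights by treating the Gram matrix of hidden vectors as a Markov chain. We follow a Gram matrix too, using triangular factorizations as is classical for Lyapunov exponents \cite{Newman}, although without Gaussian weights it is not Markov. The published results known to us on the fluctuations of the NTK in the joint limit all assume at least four moments.

At fixed depth, the dividing line for the network output is the second moment \cite{JLLY}, and stable weights of index below $2$ already give a random NTK in shallow networks \cite{FFP}. All our weights have finite variance, so the effects we find are caused by depth. For the extreme eigenvalues of a single random matrix the dividing line is the fourth moment \cite{ABP,LY}. Tail index $3$ does arise in a different problem, the log-determinant of a sample correlation matrix \cite{HP}. Finally, the replacement of Gaussian noise by L\'evy noise through rare large weights is familiar from directed polymers \cite{BL}, as is the use of fractional moments to show that a mean one martingale is typically small.

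\subsection{Implications and Future Work}
For tail index between $3$ and $4$, the kernel has infinite variance at every finite size, yet its limit law is the one for Gaussian weights and has all moments. For tail index below $3$, networks with $d/n\to0$ can have a kernel that is neither deterministic nor frozen. If one knows only that the variance is finite, no growth of the depth is safe: for every sequence $d(n)\to\infty$ there is a weight law for which the normalized kernel tends to zero.

Like \cite{HN}, we treat symmetric weights, the diagonal of the kernel, and one update to first order in the learning rate. We also take the hidden widths to be equal. It would be interesting to describe the off-diagonal entries, and to learn whether the few large weights that move the kernel in the first step lead to useful features later in training.

\section{Formal Statement of Results}\label{S:formal}
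Let $\mN$ be a ReLU network of depth $d\geq2$ with input dimension $n_0$, hidden widths $n_1=\cdots=n_{d-1}=n$ and a linear scalar output. Starting from $x^{(0)}=x$, it computes, for $1\leq\ell<d$,
\begin{equation}\label{E:N-def}
y^{(\ell)}=\sqrt{\frac{2}{n_{\ell-1}}}\,W^{(\ell)}x^{(\ell-1)}+b^{(\ell)},\qquad x^{(\ell)}=\Relu(y^{(\ell)}),\qquad \mN(x)=\frac{W^{(d)}x^{(d-1)}}{\sqrt n}+b^{(d)}.
\end{equation}
The biases are trainable and start at zero, and we set $\Relu'(0)=0$. The entries of the $W^{(\ell)}$ are independent copies of $W\sim\mu$. Throughout, $\mu$ is fixed and
\begin{equation}\label{E:mu}
\mu\text{ has a density},\qquad \mu\text{ is symmetric},\qquad \E{W^2}=1.
\end{equation}
The input $x$ and its dimension may vary with $n$, but $q:=|x|^2/n_0>0$ is fixed. We write $K=K_{\mN}(x,x)$, and $\Kw$ for the part of $K$ that comes from derivatives in the weights. We normalize by the leading order of the mean,
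\[\Kbar~:=~d\lr{q+\tfrac12},\]
and we let $\vartheta:=q/(q+\frac12)$. All limits are along sequences with $n,d\to\infty$, and $\Rightarrow$ denotes convergence in law.

\begin{theorem}[Third Moment Threshold]\label{T:threshold}
Assume \eqref{E:mu}.
\begin{enumerate}
\item[(a)] We have $K/\Kbar\to1$ in probability along every sequence with $d/n\to0$ if and only if $\P(|W|>t)=O(t^{-3})$.
\item[(b)] Fix $\beta>0$ and let $d=\lfloor\beta n\rfloor$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\P(|W|>t)=o(t^{-3})$ as $t\to\infty$;
\item[(ii)] $K/\Kbar$ converges in law to the same limit as when $\mu$ is Gaussian;
\item[(iii)] $\log\lr{|x^{(d-1)}|^2/(nq)}$ converges in law to a Gaussian with mean $-5\beta/2$ and variance $5\beta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The necessity in (a) comes from a non-asymptotic lower bound on the inverse temperature.

\begin{theorem}[Collapse of the NTK on Diagonal]\label{T:collapse}
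Assume \eqref{E:mu} and set
\[\beta_\mu~:=~\frac dn~+~d\,\E{W^2\min\lr{1,W^2/n^2}}.\]
There are universal constants $c,C>0$ such that, for all $n$ and $d$,
\[\E{\lr{\Kw/\E{\Kw}}^{1/2}}~\leq~Ce^{-c\beta_\mu}.\]
Moreover, $K/\Kbar\to0$ in probability whenever $\beta_\mu\to\infty$.
\end{theorem}

Note that $\beta_\mu\geq d\,\e[W^2;|W|>n]$. Under \eqref{E:mu} this expectation can tend to zero arbitrarily slowly, so any given sequence $d(n)\to\infty$ leads to collapse for some $\mu$.

Our next result identifies the limit law. Its hypothesis is that, for some $\alpha\in(2,3]$ and $C_0<\infty$,
\begin{equation}\label{E:H}
\begin{gathered}
\P(|W|>t)\leq C_0t^{-\alpha}\quad\text{for }t>0,\qquad d\leq C_0n^{\alpha-2},\qquad d/n\to\beta,\\
\nu_n:=dn^2\,\P\lr{|W|/n\in\cdot\,}~\to~\nu\quad\text{vaguely on }(0,\infty).
\end{gathered}
\end{equation}
The measure $\nu$ is the intensity of the weights of order $n$ in the whole network. Both $\nu_n$ and $\nu$ give $(t,\infty)$ mass at most $C_0^2t^{-\alpha}$, so $\int\min(w^2,w^4)\,\nu(dw)<\infty$. For a symmetric $2\times2$ matrix $\Xi$ such that $G=I+\Xi$ is positive definite, put
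\begin{equation}\label{E:chi}
\chi(\Xi)~:=~\lr{\log G_{11},~\log\frac{\det G}{G_{11}},~\frac{G_{12}}{G_{11}}}.
\end{equation}
Let $\zeta=(\zeta_1,\zeta_2)^T$ be a standard Gaussian vector, and let $L=(X,Y,Z)$ be the L\'evy process in $\R^3$ with $\e\, e^{i\inprod{k}{L_t}}=e^{t\Psi(k)}$, where
\begin{equation}\label{E:Psi}
\begin{split}
\Psi(k)~=~&-\frac\beta2\lr{5k_1^2+2k_1k_2+5k_2^2+2k_3^2+5ik_1+9ik_2}\\
&+\frac14\int_0^\infty\E{e^{i\inprod{k}{\chi(4w^2\zeta\zeta^T)}}-1-4iw^2(k_1+k_2)}\nu(dw).
\end{split}
\end{equation}
For $p\geq1$, the exponential moments of its first coordinate are $\e\,e^{pX_t}=e^{t\kappa(p)}$, with
\[\kappa(p)~=~\frac{5\beta}{2}p(p-1)+\frac14\int_0^\infty\E{(1+4w^2\zeta_1^2)^p-1-4pw^2}\nu(dw)~\in~[0,\infty].\]
In particular, $\kappa(1)=0$ and $\kappa(2)=5\beta+12\int w^4\,\nu(dw)$.

\begin{theorem}[Limit Law of the NTK on Diagonal]\label{T:limit}
Assume \eqref{E:mu} and \eqref{E:H}. Then
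\[\frac{K}{\Kbar}~\Rightarrow~\mK_{\beta,\nu}~:=~\mathcal S_1+e^{X_1}\lr{\int_0^1\sqrt{e^{-X_{t-}}\mathcal S_{t-}}\;dZ_t}^2,\qquad \mathcal S_t:=\int_0^te^{Y_t-Y_s}\lr{\vartheta e^{X_s}+1-\vartheta}ds.\]
The limit is strictly positive and has mean $1$. For every $p\geq1$,
\begin{equation}\label{E:moments}
2^{-p}e^{\kappa(p)/2}~\leq~\E{\mK_{\beta,\nu}^p}~\leq~e^{\kappa(p)}.
\end{equation}
\end{theorem}

When $\beta=0$ and $\nu=0$ we have $L=0$, so $\mK_{0,0}=1$. The main example with $\nu\neq0$ is
\begin{equation}\label{E:pareto}
\P(|W|>t)\sim at^{-\alpha},\qquad a>0,\qquad 2<\alpha\leq3,\qquad d/n^{\alpha-2}\to\tau\in(0,\infty).
\end{equation}
Here $\nu(dw)=\tau a\alpha w^{-\alpha-1}dw$, and \eqref{E:moments} shows that the limit has a finite $p$th moment exactly when $p<\alpha/2$. If $\alpha<3$, then $\beta=0$ and all the randomness comes from jumps. If $\alpha=3$, as for a rescaled Student law with three degrees of freedom, then $\beta=\tau$ and the jumps coexist with the fluctuations found in \cite{HN}.

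Finally, fix a target $\mN_*\in\R$ and consider one step of SGD on the loss $\mathcal L=\frac12(\mN(x)-\mN_*)^2$. As in \cite{HN}, we measure the update of the kernel to first order in the learning rate $\lambda$:
\[\Delta K~:=~-\lambda\inprod{\nabla K}{\nabla\mathcal L}.\]
We take $\lambda=1/\Kbar$, the scale at which one step changes the linearized output by order one.

\begin{theorem}[First SGD Update of the NTK on Diagonal]\label{T:update}
Assume \eqref{E:mu} and \eqref{E:H}. Then $\Delta K/\Kbar$ is tight, and it tends to $0$ in probability if $\beta=0$ and $\nu=0$. In contrast, under \eqref{E:pareto} there is $c>0$ such that, for all large $n$,
\[\P\lr{|\Delta K|\geq c\,\Kbar}~\geq~c.\]
\end{theorem}

\subsection{Organization for the Rest of the Article}
In \S\ref{S:notation} we fix notation and pass to products of independent matrices. In \S\ref{S:outline} we reduce the theorems to three propositions and explain the ideas behind them. The propositions are proved in \S\ref{S:loss-pf}--\S\ref{S:update-pf}, with most of the work in \S\ref{S:conv-pf}.

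\section{Notation}\label{S:notation}
We write $|\cdot|$ for Euclidean and Frobenius norms and $\norm{\cdot}$ for the operator norm. The function
\[m(y)~:=~\min\lr{|y|,|y|^2}\]
satisfies $m(y+y')\leq4m(y)+4m(y')$. The letter $\xi$, with or without indices, denotes a Bernoulli$(1/2)$ variable independent of all other primitive variables. The constants $c,C>0$ change from line to line. In the proof of Theorem \ref{T:collapse} they are universal. Elsewhere they may depend on $\mu$, $q$, the constants in \eqref{E:H} and any fixed test function, but never on $n$, the layer, or the dimension and direction of the input.

\begin{definition}[Masked network]
The masked network is obtained from \eqref{E:N-def} by replacing the ReLU in layer $\ell$ with multiplication by $D^{(\ell)}=\diag(\xi_1^{(\ell)},\ldots,\xi_n^{(\ell)})$.
\end{definition}

The following is a version of \cite[Proposition 2]{HNprod}.

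\begin{lemma}[Gates as independent masks]\label{L:coupling}
The two networks can be coupled so that they have the same $\Kw$, and $K$ is no larger in the ReLU network than in the masked one. Outside an event of probability at most $d2^{-n}$, they also have the same $\mN(x)$, $|x^{(\ell)}|$, $K$ and $\Delta K$.
\end{lemma}
\begin{proof}
Let $\widetilde W^{(\ell)}$ be the weights of the masked network. Put $W^{(\ell)}=\Sigma_\ell\widetilde W^{(\ell)}\Sigma_{\ell-1}$, where $\Sigma_0,\Sigma_d$ are identities and, for $1\leq\ell<d$, the matrix $\Sigma_\ell$ is diagonal with entries
\[(2\xi_i^{(\ell)}-1)\,\mathrm{sign}\big(\widetilde W^{(\ell)}\Sigma_{\ell-1}x^{(\ell-1)}\big)_i,\qquad\mathrm{sign}(0):=1.\]
Given $\widetilde W^{(\ell)}$ and the earlier layers, these are independent uniform signs. By the symmetry of $\mu$, the $W^{(\ell)}$ have the correct joint law. If $x^{(\ell-1)}\neq0$, then almost surely no entry of $y^{(\ell)}$ vanishes, and the gates in layer $\ell$ equal $D^{(\ell)}$. So if no mask is the zero matrix, the two networks agree near the initial parameters up to sign changes of those parameters. Such changes are orthogonal and preserve the quantities listed. If some mask is zero, then $\Kw=0$ in both networks, and in the ReLU network only the output bias contributes to $K$.
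\end{proof}

\emph{From now on we work with the masked network.} For $1\leq\ell<d$, define forward and backward vectors by
\begin{align*}
M_\ell&:=\sqrt{2/n}\,D^{(\ell)}W^{(\ell)},& u^{(0)}&:=x/|x|,& u^{(\ell)}&:=M_\ell u^{(\ell-1)},\\
M_\ell'&:=\sqrt{2/n}\,D^{(\ell)}(W^{(\ell+1)})^T,& p^{(d)}&:=1,& p^{(\ell)}&:=M'_\ell\, p^{(\ell+1)},
\end{align*}
and write $F_\ell:=|u^{(\ell)}|^2$ and $B_\ell:=|p^{(\ell)}|^2$. Then $(F_\ell)$ is a martingale with mean one. The sequence $(B_{d-\ell})$ has the law of $(F_\ell)$ for $n_0=1$, and $B_\ell$ is independent of the first $\ell-1$ layers and of $W^{(\ell)}$. For $\ell<d$ we have $x^{(\ell)}=\sqrt{n_\ell q}\,u^{(\ell)}$ and $\partial\mN/\partial y^{(\ell)}=p^{(\ell)}/\sqrt2$. Hence
\begin{equation}\label{E:K-sum}
\Kw~=~q\sum_{\ell=1}^dF_{\ell-1}B_\ell,\qquad \Khat~:=~\frac{K-\frac12}{\Kbar}~=~\frac1d\sum_{\ell=1}^d\lr{\vartheta F_{\ell-1}+1-\vartheta}B_\ell.
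\end{equation}
For a smooth function $f$ of the parameters, we set $Q[f]:=\nabla f^T(\nabla^2f)\nabla f$. Abbreviating $\mN=\mN(x)$, we then have
\begin{equation}\label{E:DK}
\Delta K/\Kbar~=~-2(\mN-\mN_*)\,Q[\mN]/\Kbar^2.
\end{equation}

\section{Overview of Proof of Theorems \ref{T:threshold}--\ref{T:update}}\label{S:outline}
The theorems follow from three propositions.

\begin{proposition}[Loss of norm in one layer]\label{P:loss}
Let $M$ have the law of the $n\times n$ matrices $M_\ell$. There is a universal $c>0$ such that $\e|Mu|\leq1-c\beta_\mu/d$ for every unit vector $u\in\R^n$.
\end{proposition}

\begin{proposition}[Convergence of norms, output and kernel]\label{P:conv}
Under \eqref{E:H}, for every sequence of inputs, the process $(\log F_{\lfloor t(d-1)\rfloor})_{0\leq t\leq1}$ converges in law to $X$ in the Skorokhod topology. Moreover,
\[\mN~\Rightarrow~(qe^{X_1})^{1/2}\zeta_1,\qquad\Khat~\Rightarrow~\mK_{\beta,\nu},\]
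where $\zeta_1$ is independent of $X$.
\end{proposition}

\begin{proposition}[Size of the Hessian term]\label{P:update}
Under \eqref{E:H}, the variable $Q[\mN]/d^2$ is tight, and it tends to $0$ in probability if $\beta=0$ and $\nu=0$. This remains true if the biases are not trainable. Under \eqref{E:pareto}, there is $c>0$ such that for large $n$
\[\P\lr{\abs{(\mN-\mN_*)Q[\mN]}\geq cd^2}~\geq~c.\]
\end{proposition}

Theorem \ref{T:update} is immediate from Proposition \ref{P:update}, \eqref{E:DK} and $\e[\mN^2]=q$. We now deduce the other three theorems, without using Proposition \ref{P:update}.

\begin{proof}[Proof of Theorem \ref{T:collapse}]
Apply Proposition \ref{P:loss} to all factors but the first in the products defining $u^{(k)}$ and $p^{(k)}$. Since $\beta_\mu/d\leq2$, we get
\[\e\sqrt{F_k}~\leq~Ce^{-c\beta_\mu k/d},\qquad\e\sqrt{B_k}~\leq~Ce^{-c\beta_\mu(d-k)/d}.\]
For $\ell>k$, the conditional mean of $F_{\ell-1}B_\ell$ given $M_1,\ldots,M_k$ is $F_k$. For $\ell\leq k$,
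\begin{equation}\label{E:cond}
\E{F_{\ell-1}B_\ell~\big|~M'_k,\ldots,M'_{d-1}}~=~\E{B_\ell~\big|~M'_k,\ldots,M'_{d-1}}~=~B_k.
\end{equation}
Split the sum for $\Kw$ in \eqref{E:K-sum} at $k=\lfloor d/2\rfloor$. Subadditivity of the square root and the conditional Jensen inequality give
\[\e\sqrt{\Kw/(dq)}~\leq~\e\sqrt{B_k}+\e\sqrt{F_k}~\leq~Ce^{-c\beta_\mu},\]
and $\e\Kw=dq$. In the same way, $\e(d^{-1}\sum_\ell B_\ell)^{1/2}\leq\e\sqrt{B_k}+\sqrt{(d-k)/d}$ for every $k$. When $\beta_\mu\to\infty$, this tends to zero for $d-k=\lfloor d/\sqrt{\beta_\mu}\rfloor$. Thus $\Khat\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:limit}]
The convergence is part of Proposition \ref{P:conv}, and $\mK_{\beta,\nu}\geq\mathcal S_1>0$. Take any sequence of inputs and of layers $\ell<d$. Along a subsequence with $\ell/d\to t$ we have $F_\ell\Rightarrow e^{X_t}$, since $X$ has no fixed discontinuities. Both sides have mean one, so the subsequence is uniformly integrable. Therefore
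\begin{equation}\label{E:UI}
\lim_{A\to\infty}\limsup_{n\to\infty}\,\sup_{x,\,\ell<d}\,\E{F_\ell;F_\ell>A}~=~0.
\end{equation}
We record for later use that, in particular,
\begin{equation}\label{E:L1}
\sup_{x,\,\ell<d}\e|F_\ell-1|~\to~0\qquad\text{if }\beta=0\text{ and }\nu=0.
\end{equation}
The suprema include all input dimensions, so both statements also hold for $B_\ell$. Uniform integrability passes to products of independent variables and to averages. Hence $\Khat$ is uniformly integrable and $\e\mK_{\beta,\nu}=1$.

Let $\Phi$ be convex, increasing and Lipschitz on $[0,\infty)$, and let $k=\lceil d/2\rceil$. Jensen's inequality, \eqref{E:K-sum} and \eqref{E:cond} give
\[\e\Phi(B_k/2)~\leq~\e\Phi(\Khat)~\leq~\max_\ell\,\e\Phi(F_{\ell-1}B_\ell),\]
where on the right we used $\e\Phi(B_\ell)\leq\e\Phi(F_{\ell-1}B_\ell)$. Now $B_k\Rightarrow e^{X_{1/2}}$, and by independence $F_{\ell-1}B_\ell\Rightarrow e^{X_1}$ for any choice of $\ell=\ell(n)$. Uniform integrability lets us pass to the limit. Letting $\Phi(z)$ increase to $z^p$ then proves \eqref{E:moments}.
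\end{proof}

\begin{proof}[Proof of Theorem \ref{T:threshold}]
Let $h:=\limsup_{t\to\infty}t^3\P(|W|>t)$. If $h<\infty$ and $d/n\to0$, then \eqref{E:H} holds with $\alpha=3$, $\beta=0$ and $\nu=0$, so $K/\Kbar\to1$. If $h=0$ and $d=\lfloor\beta n\rfloor$, then \eqref{E:H} holds with $\alpha=3$ and $\nu=0$. Theorem \ref{T:limit} and Proposition \ref{P:conv} then give (ii), with limit $\mK_{\beta,0}$, and (iii).

Suppose next that $h=\infty$. Then $h_n:=n^3\P(|W|>n)\to\infty$ along a sequence of integers, while $h_n\leq n$ and $\beta_\mu\geq h_nd/n$. For $d=\lceil n/\sqrt{h_n}\rceil$ we have $d\to\infty$, $d/n\to0$ and $\beta_\mu\to\infty$. Theorem \ref{T:collapse} gives $K/\Kbar\to0$, which completes (a). For $d=\lfloor\beta n\rfloor$, both $K/\Kbar$ and $F_{d-1}$ tend to zero along the same integers, so (ii) and (iii) fail.

Finally, suppose $0<h<\infty$ and $d=\lfloor\beta n\rfloor$. Choose $t_j\to\infty$ realizing $h$, fix $A>1$, and take $n=\lfloor t_j/A\rfloor$. The bound $\nu_n(t,\infty)\leq Ct^{-3}$ gives a subsequence on which \eqref{E:H} holds, and it prevents mass from escaping to infinity. Hence $\nu[A,\infty)\geq\beta hA^{-3}$ and $\kappa(2)\geq5\beta+12\beta hA$. Thus $\e\,e^{2X_1}>e^{5\beta}$, which rules out (iii). For $A$ large, \eqref{E:moments} gives
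\[\E{\mK_{\beta,\nu}^2}~\geq~\tfrac14e^{6\beta hA}~>~e^{5\beta}~\geq~\E{\mK_{\beta,0}^2},\]
which rules out (ii).
\end{proof}

\subsection{Idea of Proof of Propositions \ref{P:loss}--\ref{P:update}}
A weight of size $t$ gives $M_\ell$ an entry of size $t/\sqrt n$, so it affects the operator norm once $t\gg\sqrt n$. The vector on which $M_\ell$ acts, however, is independent of $M_\ell$ and typically has entries of size $1/\sqrt n$. The weight therefore changes its squared norm by about $t^2/n^2$, and matters only when $t$ is of order $n$. The expected number of such weights is $dn^2\P(|W|>n)$. For $d\simeq n$, this is the quantity in Theorem \ref{T:threshold}. Proposition \ref{P:loss} makes one direction of this count rigorous by convexity.

The other direction faces two difficulties. First, a large weight creates a large coordinate, after which a smaller weight in the next layer suffices to affect the norm. We exclude such cascades by showing that the sum of the $\alpha$th powers of the normalized coordinates returns, in mean, to its minimal order within two layers of any starting point. Second, the terms of \eqref{E:K-sum} use the same matrices in the forward and backward directions, and the resulting dependence survives in the limit. We avoid the backward pass by differentiating the network in a Gaussian direction in parameter space. This derivative is computed by a forward recursion, and its characteristic function is the Laplace transform of $\Khat$. It remains to follow a $2\times2$ Gram matrix, whose increments in the coordinates \eqref{E:chi} become those of $L$.

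For Proposition \ref{P:update}, we note that the update is a quartic polynomial in any single weight. Its leading coefficient involves only the two independent networks on either side of that weight, and can be bounded below. One weight of order $n$ then makes the update large.

\section{Proof of Proposition \ref{P:loss}}\label{S:loss-pf}
The variable $G=|Mu|^2$ is a sum of $n$ independent copies of $\eta=2\xi V^2/n$, where $V=\sum_jW_ju_j$. Put $\bar\eta=\eta-1/n$. For $s\in[1,2]$ and real $y$ we have $e^{-sy}\geq1-sy+c\,m(y)$. Hence $\e\,e^{-s(G-1)}\geq1+cn\,\e m(\bar\eta)$ for these $s$. In the identity
\[1-\e\sqrt G~=~\frac{1}{2\sqrt\pi}\int_0^\infty\lr{\e\,e^{-sG}-e^{-s}}s^{-3/2}\,ds,\]
the integrand is nonnegative by Jensen's inequality. Keeping only $s\in[1,2]$ gives $1-\e\sqrt G\geq cn\,\e m(\bar\eta)$. The event $\xi=0$ shows that $\e m(\bar\eta)\geq1/(2n^2)$, and we also have $m(\eta)\leq4m(\bar\eta)+4/n^2$. Thus
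\[1-\e\sqrt G~\geq~c\lr{1/n+n\,\e m(\eta)}.\]
On $[0,\infty)$, the function $\Phi(y)=y^2/(1+y)$ is convex and superadditive, and $m/2\leq\Phi\leq m$. Averaging first over the signs of the $W_j$, we obtain
\[n\,\e m(\eta)~\geq~\frac n2\,\e\Phi\Big(\frac2n\sum_jW_j^2u_j^2\Big)~\geq~\frac12\sum_ju_j^2\,\E{W^2\min\lr{1,2W^2u_j^2/n}}.\]
The indices with $u_j^2\geq1/(2n)$ carry at least half of $\sum_ju_j^2$. So the right side is at least $\frac14\e[W^2\min(1,W^2/n^2)]$, as required. \hfill$\square$

\section{Proof of Proposition \ref{P:conv}}\label{S:conv-pf}
We assume \eqref{E:H} throughout. Let $\gamma^{(1)},\ldots,\gamma^{(d-1)}\in\R^n$ and $\gamma^{(d)}\in\R$ be independent standard Gaussians, independent of the network. Set $a_\ell:=((\vartheta F_{\ell-1}+1-\vartheta)/d)^{1/2}$ and $v^{(0)}:=0$, and define
\[v^{(\ell)}~:=~\sqrt{2/n}\,D^{(\ell)}\big(W^{(\ell)}v^{(\ell-1)}+a_\ell\gamma^{(\ell)}\big),\qquad\mathcal O~:=~W^{(d)}v^{(d-1)}+a_d\gamma^{(d)}.\]
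Unrolling the recursion gives $\mathcal O=\sum_{\ell=1}^da_\ell\inprod{p^{(\ell)}}{\gamma^{(\ell)}}$. By \eqref{E:K-sum}, given the network this is a centered Gaussian with variance $\Khat$. Therefore
\begin{equation}\label{E:laplace}
\e\,e^{-s^2\Khat/2}~=~\e\,e^{is\mathcal O},\qquad s\in\R.
\end{equation}

Let $\mF_\ell$ be generated by the weights, masks and Gaussians in the first $\ell$ layers. We will construct factorizations
\begin{equation}\label{E:QR}
\big[u^{(\ell)},v^{(\ell)}\big]~=~U_\ell R_\ell,\qquad R_\ell~=~\begin{pmatrix}\sqrt{F_\ell}&\sqrt{F_\ell}\,T_\ell\\0&\sqrt{S_\ell}\end{pmatrix},
\end{equation}
in which $U_\ell$ has two orthonormal columns for $\ell\geq1$. We write $U_{\ell,j}\in\R^2$ for the $j$th row of $U_\ell$, viewed as a column vector. Start from $U_0=[u^{(0)},0]$ and $S_0=T_0=0$. Given \eqref{E:QR} in layer $\ell-1$, put
\[S_\ell^+:=S_{\ell-1}+a_\ell^2,\qquad\sigma_\ell:=a_\ell/\sqrt{S_\ell^+},\qquad P_\sigma:=\diag\big(1,\sqrt{1-\sigma^2}\big),\]
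and
\begin{equation}\label{E:V}
V_i~:=~\sum_jW^{(\ell)}_{ij}P_{\sigma_\ell}U_{\ell-1,j}+\sigma_\ell\gamma_i^{(\ell)}e_2,\qquad G_\ell~=~I+\Xi_\ell~:=~\frac2n\sum_{i=1}^n\xi_i^{(\ell)}V_iV_i^T.
\end{equation}
Given $\mF_{\ell-1}$, the $V_i$ are i.i.d.\ with covariance $I$. This includes $\ell=1$, where $\sigma_1=1$. The $i$th row of $[u^{(\ell)},v^{(\ell)}]$ equals $\sqrt{2/n}\,\xi_i^{(\ell)}V_i^TR^+$, where $R^+$ is $R_{\ell-1}$ with $S_{\ell-1}$ replaced by $S_\ell^+$. If $G_\ell\geq I/2$, let $G_\ell=\Theta^T\Theta$ be its Cholesky factorization, with $\Theta$ upper triangular. Then \eqref{E:QR} holds with
\begin{equation}\label{E:U}
U_{\ell,i}~=~\sqrt{2/n}\,\xi_i^{(\ell)}(\Theta^T)^{-1}V_i
\end{equation}
and $R_\ell=\Theta R^+$. In terms of $\chi_\ell=(\chi_{\ell,1},\chi_{\ell,2},\chi_{\ell,3}):=\chi(\Xi_\ell)$, the last identity reads
\begin{equation}\label{E:FST}
F_\ell=e^{\chi_{\ell,1}}F_{\ell-1},\qquad S_\ell=e^{\chi_{\ell,2}}S_\ell^+,\qquad T_\ell=T_{\ell-1}+\sqrt{S_\ell^+/F_{\ell-1}}\;\chi_{\ell,3}.
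\end{equation}

We want this recursion to be defined on every outcome. Extend $\chi$ continuously from $\{\Xi\geq-I/2\}$ to all symmetric matrices. If $G_\ell\geq I/2$ fails, set $U_\ell=[e_1,e_2]$ and use \eqref{E:FST} as the definition of $F_\ell,S_\ell,T_\ell$. By Lemma \ref{L:rows}(c) below, the probability that this ever happens is at most $Cde^{-cn}\to0$. We therefore keep the same letters for the modified recursion in the rest of this section.

Call a random vector \emph{admissible} if it has covariance $I$ and is of the form $V=\sum_jW_jz_j+\sigma\gamma e_2$. Here the finitely many $z_j\in\R^2$ and $\sigma\in[0,1]$ are deterministic, and $W_j\sim\mu$ and the standard Gaussian $\gamma$ are independent. The vectors in \eqref{E:V} are admissible given $\mF_{\ell-1}$.

\begin{lemma}[Estimates for one row]\label{L:rows}
The following hold uniformly over admissible $V$, with $\Lambda=\sum_j|z_j|^\alpha$.
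\begin{enumerate}
\item[(a)] For $t>0$ we have $\P(|V|>t,\ \max_j|W_jz_j|\leq t/18)\leq Ct^{-8}$. Consequently,
\begin{equation}\label{E:tail}
\P(|V|>t)~\leq~C\Lambda t^{-\alpha}+Ct^{-8}.
\end{equation}
\item[(b)] $V\Rightarrow\zeta$ as $\Lambda\to0$.
\item[(c)] If $G=\frac2n\sum_{i=1}^n\xi_iV_iV_i^T$ for independent copies $V_i$ of $V$, then $\e|G-I|\to0$ as $n\to\infty$, and $G\geq I/2$ with probability at least $1-Ce^{-cn}$.
\end{enumerate}
\end{lemma}

The next lemma excludes cascades of large coordinates. For $\ell\geq1$, let $\pi_\ell$ be the empirical measure of the $n$ points $\sqrt n\,U_{\ell,j}$. Set
\[\Lambda_\ell~:=~\sum_j|U_{\ell,j}|^\alpha,\qquad\Lbar_\ell~:=~n^{\alpha/2-1}\Lambda_\ell.\]
Then $\Lambda_\ell\leq2$ for all $\ell\geq0$, and $\Lbar_\ell=\int|z|^\alpha d\pi_\ell$ for $\ell\geq1$.

\begin{lemma}[Delocalization after two layers]\label{L:deloc}
Uniformly in $\ell\geq2$, we have $\e\Lbar_\ell\leq C$ and, for each $A\geq2$,
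\[\e\int_{|z|>A}|z|^\alpha\,d\pi_\ell~\leq~CA^{\alpha-8}+o(1).\]
Moreover, the bounded Lipschitz distance from $\pi_\ell$ to the law of $\sqrt2\,\xi\zeta$ tends to $0$ in probability, uniformly in $\ell\geq2$.
\end{lemma}

By a \emph{test function} we mean a bounded continuous function that is smooth near $0$ and vanishes at $0$. For a test function $\varphi$ on symmetric $2\times2$ matrices and $\sigma\in[0,1]$, define
\[\mA_\sigma\varphi~:=~\frac\beta2\,\E{\nabla^2\varphi(0)(\Upsilon,\Upsilon)}+\frac14\int_0^\infty\E{\varphi(\Omega_{\sigma,w})-\nabla\varphi(0)\cdot\Omega_{\sigma,w}}\nu(dw),\]
where $\Upsilon=2\xi\zeta\zeta^T-I$ and $\Omega_{\sigma,w}=4w^2P_\sigma\zeta\zeta^TP_\sigma$. By dominated convergence, $\mA_\sigma\varphi$ is continuous in $\sigma$.

\begin{lemma}[Generator of one layer]\label{L:generator}
For every test function $\varphi$,
\[\sup_{3\leq\ell<d}\,\e\,\big|\,d\,\E{\varphi(\Xi_\ell)\mid\mF_{\ell-1}}-\mA_{\sigma_\ell}\varphi\,\big|~\longrightarrow~0.\]
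\end{lemma}

These three lemmas are proved in \S\ref{S:rows-pf}--\S\ref{S:generator-pf}. We combine them with the following standard result. Its first assertion is the functional limit theorem for adapted triangular arrays \cite[Chapter VIII, \S2]{JS}. Its second follows from \cite[Theorem 2.2]{KP}, since the hypothesis bounds, after truncation of the jumps, the expected variation of the compensators and the variance of the martingale parts.

\begin{proposition}\label{P:standard}
Let $L$ be a L\'evy process in $\R^3$ with generator $\mathcal G$. For each $n$, let $\chi_1,\ldots,\chi_N$ be random vectors adapted to a filtration $(\mF_\ell)$, where $N=N(n)\to\infty$. Suppose that for every test function $g$ on $\R^3$,
\begin{equation}\label{E:array}
\sum_{\ell=1}^N\e\,\big|\,\E{g(\chi_\ell)\mid\mF_{\ell-1}}-N^{-1}\mathcal Gg(0)\,\big|~\longrightarrow~0.
\end{equation}
Then $L^n_t:=\sum_{\ell\leq Nt}\chi_\ell$ converges in law to $L$ in the Skorokhod space $D([0,1],\R^3)$. If in addition $H^n$ are real adapted c\`adl\`ag processes with $(H^n,L^n)\Rightarrow(H,L)$ in $D([0,1],\R^4)$, where $H$ is adapted to $L$, then $(H^n,L^n,\int H^n_-\,dL^n)\Rightarrow(H,L,\int H_-\,dL)$.
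\end{proposition}

We verify \eqref{E:array} with $N=d-1$. The entries $(\Upsilon_{11},\Upsilon_{22},\Upsilon_{12})$ are centered with variances $5,5,2$. The first two have covariance $1$, and the third is uncorrelated with both. Also,
\[\chi(\Xi)~=~\lr{\Xi_{11}-\tfrac12\Xi_{11}^2,~~\Xi_{22}-\tfrac12\Xi_{22}^2-\Xi_{12}^2,~~\Xi_{12}-\Xi_{11}\Xi_{12}}+O(|\Xi|^3).\]
Comparing with \eqref{E:Psi}, we see that the generator of $L$ satisfies $\mathcal Gg(0)=\mA_0(g\circ\chi)$. The terms $\ell=1,2$ in \eqref{E:array} tend to zero by Lemma \ref{L:rows}(c). In view of Lemma \ref{L:generator}, it remains to show that $\sigma_\ell$ is small for most $\ell$.

We first claim that $\Gamma:=\max_{k<d}|\sum_{\ell\leq k}\chi_\ell|$ is tight. Applying Lemma \ref{L:generator} to $g\circ\chi$, with $g$ equal to $0$ on the ball of radius $A/2$ and to $1$ outside the ball of radius $A$, gives
\[\lim_{A\to\infty}\limsup_{n\to\infty}\sum_\ell\P(|\chi_\ell|>A)=0.\]
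We may thus replace $\chi_\ell$ by $g_A(\chi_\ell)$, where $g_A$ is bounded, continuous and equal to the identity on the ball of radius $A$. Apply Lemma \ref{L:generator} to the coordinates of $g_A\circ\chi$ and to their squares. Since $\mA_\sigma\varphi$ is bounded in $\sigma$, the sum of the $g_A(\chi_\ell)$ has a compensator of bounded expected variation and a martingale part of bounded variance. Doob's inequality proves the claim.

Write $L^n=(X^n,Y^n,Z^n)$. Solving \eqref{E:FST}, we find at $t=\ell/N$ that
\begin{equation}\label{E:S}
F_\ell=e^{X_t^n},\qquad S_\ell=\frac Nd\,e^{Y^n_t}\int_0^te^{-Y^n_s}\lr{\vartheta e^{X^n_s}+1-\vartheta}ds.
\end{equation}
Since $e^{-\Gamma}\leq da_\ell^2\leq e^\Gamma$, this gives $S_\ell^+\geq\ell e^{-3\Gamma}/d$, and so $\sigma_\ell^2\leq e^{4\Gamma}/\ell$. By the tightness of $\Gamma$ and continuity in $\sigma$, we get $d^{-1}\sum_\ell\e|\mA_{\sigma_\ell}\varphi-\mA_0\varphi|\to0$. This proves \eqref{E:array}. Hence $L^n\Rightarrow L$, which contains the first assertion of Proposition \ref{P:conv}.

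Next, let $H^n_t=(S^+_{\ell+1}/F_\ell)^{1/2}$ with $\ell=\lfloor Nt\rfloor$. This process is adapted, and $T_N=\int_0^1H^n_{t-}\,dZ^n_t$. The integral in \eqref{E:S} is a continuous map from the Skorokhod space to continuous paths with the uniform norm, and $\max_\ell a_\ell\to0$ in probability. So $(H^n,L^n)\Rightarrow(H,L)$ with $H=(e^{-X}\mathcal S)^{1/2}$. Proposition \ref{P:standard} now yields
\[|R_Ne_2|^2~=~S_N+F_NT_N^2~\Rightarrow~\mK_{\beta,\nu}.\]

Finally, with probability tending to one,
\[\mN=\sqrt q\,(W^{(d)}U_N)R_Ne_1,\qquad\mathcal O=(W^{(d)}U_N)R_Ne_2+a_d\gamma^{(d)}.\]
The matrix $R_N$ is tight and $\mF_N$-measurable, and $\Lambda_N\to0$ in probability by Lemma \ref{L:deloc}. By Lemma \ref{L:rows}(b), the conditional law of $W^{(d)}U_N$ given $\mF_N$ tends to that of $\zeta^T$. This gives the stated limit of $\mN$, and also $\e\,e^{is\mathcal O}\to\e\exp(-s^2\mK_{\beta,\nu}/2)$. By \eqref{E:laplace}, the Laplace transform of $\Khat$ converges to that of $\mK_{\beta,\nu}$. Proposition \ref{P:conv} is therefore reduced to the three lemmas. \hfill$\square$

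\subsection{Proof of Lemma \ref{L:rows}}\label{S:rows-pf}
The Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.7]{LT} implies that a sum $V^\circ$ of independent symmetric vectors, each of norm at most $s$, satisfies $\P(|V^\circ|>3s)\leq4\P(|V^\circ|>s)^2$. Apply it twice to $V^\circ=\sum_jW_jz_j{\bf 1}_{\{|W_jz_j|\leq t/18\}}$. As $\e|V^\circ|^2\leq2$, we get
\[\P(|V^\circ|>t/2)~\leq~64\,\P(|V^\circ|>t/18)^4~\leq~Ct^{-8}.\]
Together with $\P(|\gamma|>t/2)\leq Ct^{-8}$, this proves the first bound in (a). A union bound over $j$ gives \eqref{E:tail}. Part (b) is Lindeberg's theorem, since $\max_j|z_j|\leq\Lambda^{1/\alpha}$ and $\sum_j|z_j|^2\leq2$.

For (c), split each $W_j$ according to whether $|W_j|\leq A$. This writes $V$ as a sum of two vectors, the first with fourth moment bounded in terms of $A$ alone and the second with second moment at most $2\e[W^2;|W|>A]$. So the variables $|V|^2$ are uniformly integrable over all admissible $V$. Truncating $V$ then gives $\e|G-I|\to0$ uniformly. We may also fix $A$ so that $\e[VV^T;|V|\leq A]\geq\frac34I$ for every admissible $V$. Hoeffding's inequality for the entries of $\frac2n\sum_i\xi_iV_iV_i^T{\bf 1}_{\{|V_i|\leq A\}}\leq G$ completes the proof. \hfill$\square$

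\subsection{Proof of Lemma \ref{L:deloc}}
The rows of $U_\ell$ have norm at most $1$. On the event $G_\ell\geq I/2$, formula \eqref{E:U} therefore gives $\sqrt n\,|U_{\ell,i}|\leq2\min(|V_i|,\sqrt n)$. Integrating \eqref{E:tail} up to $\sqrt n$, and using Lemma \ref{L:rows}(c) for the complementary event, we obtain for $\ell\geq1$ and $A\geq2$
\begin{equation}\label{E:contract}
\e\Big[\int_{|z|>A}|z|^\alpha\,d\pi_\ell~\Big|~\mF_{\ell-1}\Big]~\leq~C\Lambda_{\ell-1}\log n+CA^{\alpha-8}+Ce^{-cn}.
\end{equation}
Taking $A=2$ and using only $\Lambda_{\ell-1}\leq2$ shows that $\e\Lambda_\ell\leq Cn^{1-\alpha/2}\log n$ for all $\ell\geq1$. Since $\alpha>2$, it follows that $\e\Lambda_{\ell-1}\log n\to0$ uniformly in $\ell\geq2$. Inserting this into \eqref{E:contract} proves both moment bounds.

For $\ell\geq2$ we have just seen that $\Lambda_{\ell-1}\to0$ in probability. Given $\mF_{\ell-1}$, the points $\sqrt2\,\xi_i^{(\ell)}V_i$ are i.i.d.\ with second moment $2$, and by Lemma \ref{L:rows}(b) their law tends to that of $\sqrt2\,\xi\zeta$. By the law of large numbers, so does their empirical measure. With probability tending to one, $\pi_\ell$ is the image of this measure under $(\Theta^T)^{-1}$, which tends to $I$ in probability by Lemma \ref{L:rows}(c). All these estimates are uniform in $\ell$. \hfill$\square$

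\subsection{Proof of Lemma \ref{L:generator}}\label{S:generator-pf}
Fix $\ell\geq3$. We write $\e'$ and $\P'$ for conditioning on $\mF_{\ell-1}$, and abbreviate
\[\sigma=\sigma_\ell,\qquad\Lbar=\Lbar_{\ell-1},\qquad z_j=P_\sigma U_{\ell-1,j},\qquad V=V_1=\sum_jW_jz_j+\sigma\gamma e_2,\qquad V'=\sqrt{2/n}\,V.\]
In this proof, $o(1)$ denotes a variable that tends to zero in $L^1$, uniformly in $\ell$. Recall that $\e\Lbar\leq C$.

\smallskip\noindent\textbf{Step 1: one row.} Let $\psi$ be continuous and even on $\R^2$. Suppose that $|\psi(z)|\leq C|z|^2$, and that $\psi(z)-\psi_4(z)$ vanishes faster than $|z|^4$ at the origin for some quartic form $\psi_4$. We claim that
\begin{equation}\label{E:one-row}
\frac{nd}{2}\,\e'\psi(V')~=~2\beta\,\e\psi_4(\zeta)+\frac14\int_0^\infty\e'\psi(2wP_\sigma\zeta)\,\nu(dw)+o(1).
\end{equation}
We have $|\psi(z)|\leq C\min(|z|^2,|z|^4)$. For $A\geq1$ and $0<\rho<1/2$, integrating \eqref{E:tail} and using $d\leq C_0n^{\alpha-2}\leq C_0n$ gives
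\begin{align*}
nd\,\e'\big[|V'|^4;\ |V|>A,\ |V'|\leq2\rho\big]~&\leq~C\Lbar\rho^{4-\alpha}+CA^{-4},\\
nd\,\e'\big[|V'|^2;\ |V'|>1/\rho\big]~&\leq~C\Lbar\rho^{\alpha-2}+Cn^{-2}.
\end{align*}
Let $\omega$ be a continuous radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. By these two bounds, we may replace $\psi(V')$ by
\[\psi(V')\,\omega(V/A)+\psi_\rho(V'),\qquad\psi_\rho(z):=\psi(z)\lr{\omega(\rho z)-\omega(z/\rho)},\]
at a cost in $L^1$ of at most $C(A^{-4}+\rho^{4-\alpha}+\rho^{\alpha-2})$ for large $n$. The corresponding cutoffs change the right side of \eqref{E:one-row} by at most the same amount, because $\nu(t,\infty)\leq Ct^{-\alpha}$. So it suffices to treat the two pieces for fixed $A$ and $\rho$.

For the first piece, $n^2\psi(\sqrt{2/n}\,z)\to4\psi_4(z)$ uniformly on bounded sets. Lemma \ref{L:rows}(b) therefore gives
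\[\frac{nd}2\,\e'[\psi(V')\omega(V/A)]~=~2\beta\,\e[\psi_4(\zeta)\omega(\zeta/A)]+o(1).\]

For the second piece, \eqref{E:tail} gives $nd\,\P'(|V'|>\rho/2)\leq C_\rho(\Lbar+1)$. By uniform approximation, we may thus assume that $\psi_\rho$ is even, Lipschitz, compactly supported and zero on $\{|z|\leq\rho/2\}$. Constants may now depend on $\psi_\rho$. Call $j$ \emph{large} if $\sqrt{2/n}\,|W_jz_j|>\rho/36$, and let $\mathsf n$ be the number of large indices. Then
\[r~:=~\e'\mathsf n~\leq~C\Lambda_{\ell-1}n^{-\alpha/2},\qquad\text{so}\qquad r\leq C/n,\quad nd\,r\leq C\Lbar.\]
We have
\[\big|\psi_\rho(V')-\mathsf n\,\psi_\rho(V')\big|~\leq~C\,{\bf 1}_{\{\mathsf n=0,\,|V'|>\rho/2\}}+C\,\mathsf n(\mathsf n-1).\]
By Lemma \ref{L:rows}(a) and independence, the conditional mean of the right side is at most $C(n^{-4}+r^2)$. Moreover, $V'-\sqrt{2/n}\,W_jz_j$ is conditionally independent of $W_j$ and has mean norm at most $Cn^{-1/2}$, while $\psi_\rho(\sqrt{2/n}\,W_jz_j)$ vanishes unless $j$ is large. Writing $\mathsf n$ as a sum of indicators, we conclude that
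\[\e'\psi_\rho(V')~=~\sum_j\e'\psi_\rho\big(\sqrt{2/n}\,W_jz_j\big)+O\big(n^{-4}+rn^{-1/2}\big).\]
After multiplication by $nd/2$, this becomes
\[\frac{nd}2\,\e'\psi_\rho(V')~=~\frac12\int g_n(P_\sigma z)\,\pi_{\ell-1}(dz)+o(1),\qquad g_n(z):=\int_0^\infty\psi_\rho(\sqrt2\,wz)\,\nu_n(dw).\]
The bound $\nu_n(t,\infty)\leq Ct^{-\alpha}$ shows that $|g_n(z)|\leq C|z|^\alpha$, and that the $g_n$ are uniformly Lipschitz on bounded sets. By vague convergence they tend pointwise, and hence locally uniformly, to the function $g$ defined with $\nu$ in place of $\nu_n$. Lemma \ref{L:deloc} now applies uniformly in $\sigma$, and shows that the last expression equals
\[\frac12\,\e'g(\sqrt2\,\xi P_\sigma\zeta)+o(1)~=~\frac14\int_0^\infty\e'\psi_\rho(2wP_\sigma\zeta)\,\nu(dw)+o(1).\]
This proves \eqref{E:one-row}.

\smallskip\noindent\textbf{Step 2: summing the rows.} Suppose that $\varphi(0)=0$ and that $\varphi$ is smooth with bounded derivatives of orders $1,2,3$. We allow $\varphi$ itself to be unbounded. Linear functions are annihilated by $\mA_\sigma$, and $\e'\Xi_\ell=0$, so we may assume $\nabla\varphi(0)=0$. Write
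\[\Xi_\ell=\sum_{i=1}^n\bar\eta_i,\qquad\bar\eta_i=\eta_i-I/n,\qquad\eta_i=\frac2n\,\xi_i^{(\ell)}V_iV_i^T,\]
and drop the index for a generic term. By \eqref{E:one-row} with $\psi(z)=m(zz^T)$, the variable $nd\,\e'm(\eta)$ is bounded in $L^1$. The same is then true of $nd\,\e'm(\bar\eta)$.

The function $\mathcal R(s,y)=\varphi(s+y)-\varphi(s)-\nabla\varphi(s)\cdot y$ satisfies $\mathcal R(0,y)=\varphi(y)$ and $|\nabla_s\mathcal R(s,y)|\leq Cm(y)$. Adding the centered independent terms $\bar\eta_i$ one at a time gives
\[\e'\varphi(\Xi_\ell)=\sum_{k=1}^n\e'\mathcal R\Big(\sum_{i<k}\bar\eta_i,\ \bar\eta_k\Big).\]
By Jensen's inequality, $\e'|\sum_{i<k}\bar\eta_i|\leq\e'|\Xi_\ell|$, and this tends to zero uniformly by Lemma \ref{L:rows}(c). Hence
\[d\,\big|\e'\varphi(\Xi_\ell)-n\,\e'\varphi(\bar\eta)\big|~\leq~C\,\e'|\Xi_\ell|\cdot nd\,\e'm(\bar\eta)~=~o(1).\]
Next, expand $\varphi(\eta-I/n)$ to second order around $\eta$. We have $\nabla\varphi(\eta)=\nabla^2\varphi(0)\eta+O(m(\eta))$ and $\nabla^2\varphi(\eta)=\nabla^2\varphi(0)+O(|\eta|)$, while $\e'\eta=I/n$ and $\e'|\eta|=2/n$. It follows that
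\[nd\,\e'\varphi(\bar\eta)~=~nd\,\e'\varphi(\eta)-\frac\beta2\nabla^2\varphi(0)(I,I)+o(1).\]
The first term on the right is the left side of \eqref{E:one-row} for $\psi(z)=\varphi(zz^T)$, whose quartic part is $\frac12\nabla^2\varphi(0)(zz^T,zz^T)$. Since
\[\E{\nabla^2\varphi(0)(\Upsilon,\Upsilon)}~=~2\,\E{\nabla^2\varphi(0)(\zeta\zeta^T,\zeta\zeta^T)}-\nabla^2\varphi(0)(I,I),\]
we obtain $d\,\e'\varphi(\Xi_\ell)=\mA_\sigma\varphi+o(1)$.

\smallskip\noindent\textbf{Step 3: general test functions.} For $s>0$, let $\phi_s$ be smooth with values in $[0,1]$, equal to $0$ on $\{|\Xi|\leq s\}$ and to $1$ on $\{|\Xi|\geq2s\}$. Given a test function $\varphi$, fix $s$ so that $\varphi$ is smooth on $\{|\Xi|<4s\}$. For every $A$ there is a smooth compactly supported $\varphi_A$, equal to $\varphi$ near $0$, with $|\varphi-\varphi_A|\leq A^{-1}\phi_s+C\phi_A$. Step 2 applies to $\varphi_A$, $\phi_s$ and $\phi_A$, and $\sup_\sigma\mA_\sigma\phi_A\leq CA^{-\alpha/2}$. Letting $A\to\infty$ completes the proof. \hfill$\square$

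\section{Proof of Proposition \ref{P:update}}\label{S:update-pf}
We begin with the upper bounds. Move the parameters by $t\nabla\mN$. For an incoming vector $x'$, this changes the pre-activation in layer $\ell<d$ by
\[t\,\big(2\inprod{x^{(\ell-1)}}{x'}/n_{\ell-1}+1\big)\,p^{(\ell)}/\sqrt2,\]
and it changes the output layer by $t(\inprod{x^{(d-1)}}{x'}/n+1)$. The masked network is affine in the parameters of each layer, and $Q[\mN]$ is twice the coefficient of $t^2$ in its output. With $J_{\ell,k}:=M_k\cdots M_{\ell+1}$ and $J_{\ell,\ell}:=I$, we find
\begin{equation}\label{E:Q}
Q[\mN]~=~\sqrt{\frac{2q}{n}}\sum_{1\leq\ell\leq k<d}(2qF_{\ell-1}+1)\,B_{k+1}\,\inprod{u^{(k)}}{J_{\ell,k}\,p^{(\ell)}}.
\end{equation}
Without trainable biases, the factor $2qF_{\ell-1}+1$ becomes $2qF_{\ell-1}$. Writing $J=J_{\ell,k}$, we have
\[\inprod{u^{(k)}}{Jp^{(\ell)}}~=~\sqrt{2/n}\,\big\langle p^{(k+1)},\,W^{(k+1)}JD^{(\ell)}J^Tu^{(k)}\big\rangle.\]
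The matrix $W^{(k+1)}$ is independent of everything else in this summand of \eqref{E:Q}. Averaging over it alone, the inner product has second moment at most $2n^{-1}B_{k+1}F_k\norm{J}^4$. By Doob's inequality, all the $F_\ell$ and $B_\ell$ are at most $A$ outside an event of probability $2/A$. Inserting the indicator that $F_{\ell-1},F_k,B_{k+1}\leq A$ in each summand and using Markov's inequality, we get
\begin{equation}\label{E:Q-tail}
\P\lr{|Q[\mN]|>sd^2}~\leq~\frac2A+\frac{C_A}{s}\,\max_{\ell\leq k}\frac{\e\norm{J_{\ell,k}}^2}{n}.
\end{equation}
Since $\e\norm{J}^2\leq\e\tr(J^TJ)=n$, this proves tightness.

Suppose now that $\beta=0$ and $\nu=0$, and let $G=J^TJ$. Applying \eqref{E:L1} to the inputs $e_i$ and $(e_i\pm e_j)/\sqrt2$ shows that $\e|G_{ij}-\delta_{ij}|\leq\epsilon_n\to0$, uniformly in $i,j,\ell,k$. Split the columns of $J$ according to whether $G_{ii}>2$. We bound the norm of the Gram matrix of the first group by its trace, and that of the second by its Frobenius norm. This gives
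\[\norm{J}^2~\leq~2\sum_i|G_{ii}-1|+\Big(2\sum_{i,j}|G_{ij}|\Big)^{1/2}.\]
Hence $\e\norm{J}^2\leq2n\epsilon_n+(2n+2n^2\epsilon_n)^{1/2}=o(n)$, and \eqref{E:Q-tail} shows that $Q[\mN]/d^2\to0$ in probability.

We turn to the lower bound, and assume \eqref{E:pareto}. Let $\epsilon\in(0,1/4)$ be a small constant, chosen below. Call a weight $W_e=W^{(s)}_{ij}$ \emph{late} if $d_2:=d-s$ lies in $[\epsilon d,2\epsilon d]$. We will find $c>0$ such that, for large $n$ and every late weight,
\begin{equation}\label{E:palm}
\P\lr{\mathcal E~\big|~n\leq W_e\leq2n}~\geq~c,\qquad\mathcal E:=\left\{\abs{(\mN-\mN_*)Q[\mN]}\geq cd^2\right\}.
\end{equation}
This suffices. Indeed, the number $\mathsf n$ of late weights lying in $[n,2n]$ is binomial, and by \eqref{E:pareto} its mean has a finite positive limit. Summing \eqref{E:palm} over the late weights gives
\[c\,\e\mathsf n~\leq~\e[\mathsf n{\bf 1}_{\mathcal E}]~\leq~\lr{\e[\mathsf n^2]\,\P(\mathcal E)}^{1/2},\]
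so $\P(\mathcal E)$ is bounded below.

To prove \eqref{E:palm}, put $w=W_e/n$. As a function of the parameters, $\mN=wf+\mN_0$, where $f$ and $\mN_0$ do not involve $W_e$ and
\[f=\sqrt2\,\xi_j^{(s-1)}\xi_i^{(s)}f_1f_2,\qquad f_1:=y_j^{(s-1)},\qquad f_2:=W^{(d)}M_{d-1}\cdots M_{s+1}e_i.\]
It follows that $(\mN-\mN_*)Q[\mN]$ is a polynomial in $w$ of degree at most $4$, in which the coefficient of $w^4$ is $fQ[f]$. With probability $1/4$, independently of the functions $f_1$ and $f_2$, both masks equal $1$ and this coefficient is $4f_1f_2Q[f_1f_2]$. The functions $f_1,f_2$ are independent and depend on disjoint sets of parameters, so
\begin{equation}\label{E:product}
Q[f_1f_2]~=~f_2\lr{2f_1|\nabla f_1|^2|\nabla f_2|^2+f_2^2\,Q[f_1]}+f_1^3\,Q[f_2].
\end{equation}

Apart from the scale of its last bias, $f_1$ is $\sqrt2$ times the output of a masked network of depth $s-1$. Thus $|\nabla f_1|^2$ is $(s-1)(2q+1)$ times the quantity $\Khat$ for that network. Along any subsequence with $s/d\to t\in[1/2,1]$, Proposition \ref{P:conv} shows that $f_1$ and $|\nabla f_1|^2/d$ have finite, almost surely nonzero limits in law. So there is $A$, not depending on $\epsilon$, such that for large $n$ the event
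\begin{equation}\label{E:f1}
1/A\leq|f_1|\leq A,\qquad|\nabla f_1|^2\geq d/A
\end{equation}
has probability at least $1/2$.

Likewise, $f_2$ is the output of a masked network of depth $d_2$ with $q=1$ and no biases. Along any sequence with $d_2\to\infty$ and $d_2/d\to0$, hypothesis \eqref{E:H} holds for this network with $\beta=0$ and $\nu=0$. Proposition \ref{P:conv}, formulas \eqref{E:K-sum} and \eqref{E:L1}, and the upper bound just proved then give
\[\lr{f_2,\ |\nabla f_2|^2/d_2,\ Q[f_2]/d_2^2}~\Rightarrow~(\zeta_1,1,0).\]
By a diagonal argument, there is $c_0>0$ with the following property. For all small fixed $\epsilon$, all large $n$, and each of the intervals $\mathcal I=[1,2]$ and $\mathcal I=[8,9]$, the event
\begin{equation}\label{E:f2}
f_2^2\in\mathcal I,\qquad0.9\,d_2\leq|\nabla f_2|^2\leq1.1\,d_2,\qquad|Q[f_2]|\leq d_2^2
\end{equation}
has probability at least $c_0$.

Condition on the first network, assume \eqref{E:f1}, and set $\mathsf D=2|f_1||\nabla f_1|^2d_2\geq2\epsilon d^2/A^2$. Choose $\mathcal I=[1,2]$ if $|Q[f_1]|\leq\mathsf D/4$, and $\mathcal I=[8,9]$ otherwise. In either case, on the event \eqref{E:f2} the bracket in \eqref{E:product} has absolute value at least $0.4\,\mathsf D$. Hence
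\[|Q[f_1f_2]|~\geq~\lr{0.8\,\epsilon A^{-2}-4\epsilon^2A^3}d^2.\]
We now fix $\epsilon$ so small that the constant on the right is positive. We have shown that $|fQ[f]|\geq cd^2$ with probability at least $c_0/8$.

The coefficients of our quartic are independent of $w$. Outside four intervals of length $2\rho$, centered at the real parts of its roots, its absolute value is at least $\rho^4|fQ[f]|$. By \eqref{E:pareto}, the law of $w$ given $1\leq w\leq2$ converges to a law with a bounded density, and so the distribution functions converge uniformly. For small fixed $\rho$ and large $n$, any four such intervals therefore have conditional probability at most $1/2$. This proves \eqref{E:palm}, and with it Proposition \ref{P:update}. \hfill$\square$

\end{document}
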